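# Termwise Comparison for Normalized Tree Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

*In this paper, we give a short proof of the theorem of Wang, Jia, Hua, Zhang and Quan that, on a tree with positive edge weights, every bipartition of minimum normalized cut consists of two subtrees. The proof has two steps: selection and comparison. From a disconnected side we select the component with the smallest ratio of cut to volume, and we move the rest to the other side. One term of the criterion then does not increase, and the other strictly decreases. The earlier proofs known to us merge the two terms and estimate products of volumes, and neither operation is needed here. The argument holds on every connected graph with positive edge weights, and it extends to three clusters. Last, we show that for every $k\ge4$ the $k$-way statement fails on some positively weighted tree.*

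## 1. Introduction

The normalized cut (Ncuts) criterion [7] is a standard objective for grouping, but minimizing it on a general graph is NP-hard. Wang et al. [9] showed that two-way partitioning of a tree takes only linear time. Their algorithm rests on their Theorem 1: both sides of any optimal bipartition of a tree are connected. It is therefore enough to try the edges one at a time. Our aim is to prove this theorem with as little work as possible.

Earlier arguments for statements of this kind fall into three categories: (1) comparing a cut with its single edges; (2) splitting one side and using subadditivity; (3) selecting a component.

The first category contains the original proof [9]. It writes Ncuts as one fraction whose denominator is a product of volumes, and it compares a cut of $m$ edges with the $m$ corresponding single-edge cuts. The work lies in an inequality between the products, which is proved in an appendix by means of a contracted tree and a long expansion. Szyfelbein and Dereniowski [8, Theorem 3.1] recently followed the same plan for a related criterion, and obtained the product inequality by counting separated pairs.

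The second category is folklore in the study of sparsest cuts (see [5] for that problem). It also passes to products, but it splits one side into just two pieces. This yields the shortest earlier proof that we know, and we write it out in Sec. 4 for comparison.

The third category comes from isoperimetric problems, in the line of Mohar [6], and is the closest to our proof. Daneshgar and Javadi [2, Lemma 2] replace a disconnected cluster by a piece of no larger ratio and discard the remainder, which is allowed because their clusters need not cover the graph. Chang, Shao and Zhang [1, Theorem 11] replace a disconnected side of a Cheeger cut by a component. These arguments give *some* connected optimum, whereas the theorem of [9] concerns *every* optimum. For the Cheeger criterion the latter statement is false [1, Example 1].

### 1.1. Our approach

We take the selection step from the third category and apply it directly to Ncuts, keeping the two terms apart:

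1. Select the component of a disconnected side that has the smallest ratio of cut to volume. This controls the first term.
2. Move the remainder to the other side. The numerator of the second term cannot grow, and its denominator must grow.

The contributions are as follows. All of them assume positive edge weights.

1. A self-contained proof of [9, Theorem 1] is given. It is valid on all connected graphs and uses no inequality between products of volumes.
2. The unproved remark in [9, Sec. 3.2] that the theorem extends to $k$ clusters is shown to be true for $k=3$ and false for every $k\ge4$.

Sec. 2 fixes the notation. Sec. 3 gives the proof and then treats $k$ clusters. Sec. 4 compares the proof with earlier ones, Sec. 5 contains two small examples, and Sec. 6 concludes.

## 2. Background

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected undirected graph with at least two nodes, for instance a tree. The similarity $a(u,v)=a(v,u)$ is positive on edges and zero elsewhere. Positivity is implicit in [9], and the theorem is false without it (Sec. 5). A set of nodes is called connected if the subgraph it induces is connected. All clusters of a partition are nonempty.

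Write $cut(\mathcal A,\mathcal B)=\sum_{u\in\mathcal A,v\in\mathcal B}a(u,v)$. The *cut* and the *volume* of a set $\mathcal S$ are

$$c(\mathcal S)=cut(\mathcal S,\mathcal V\setminus\mathcal S),\qquad d(\mathcal S)=\sum_{u\in\mathcal S}\sum_{v\in\mathcal V}a(u,v).$$

Since $\mathcal G$ is connected, both are positive whenever $\emptyset\ne\mathcal S\ne\mathcal V$. The volume $d(\mathcal S)$ equals the denominator $assoc(\mathcal S)+c(\mathcal S)$ used in [9], where $assoc(\mathcal S)=\sum_{u,v\in\mathcal S}a(u,v)$. So the criterion for a bipartition $(\mathcal A,\mathcal B)$ is

$$Ncuts(\mathcal A,\mathcal B)=\frac{c(\mathcal A)}{d(\mathcal A)}+\frac{c(\mathcal A)}{d(\mathcal B)}.$$

## 3. Connectivity of optimal partitions

### 3.1. The optimal bipartition

**Theorem 1.** *On a connected graph with positive edge weights, both sides of every bipartition minimizing Ncuts are connected. In particular, on a tree they are two subtrees.*

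*Proof.* Suppose that $(\mathcal A,\mathcal B)$ is optimal and that one side, say $\mathcal A$, is disconnected. No edge joins two components of $\mathcal A$, so their cuts add up to $c(\mathcal A)$, while their volumes add up to $d(\mathcal A)$. By averaging, some component $\mathcal X$ satisfies

$$\frac{c(\mathcal X)}{d(\mathcal X)}\le\frac{c(\mathcal A)}{d(\mathcal A)}.\tag{1}$$

Moreover $0<c(\mathcal X)\le c(\mathcal A)$, and $\mathcal V\setminus\mathcal X$ strictly contains $\mathcal B$, so

$$\frac{c(\mathcal X)}{d(\mathcal V\setminus\mathcal X)}<\frac{c(\mathcal A)}{d(\mathcal B)}.\tag{2}$$

Adding (1) and (2) gives $Ncuts(\mathcal X,\mathcal V\setminus\mathcal X)<Ncuts(\mathcal A,\mathcal B)$, a contradiction. □

On a tree, exactly one edge joins the two subtrees, because a second would close a cycle. This completes the proof of the theorem of [9]. Nothing below is needed for it.

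### 3.2. $K$-way partitioning

For a partition into $k$ clusters, the criterion is

$$Ncuts(\mathcal A_1,\dots,\mathcal A_k)=\sum_{i=1}^k r(\mathcal A_i),\qquad r(\mathcal S)=\frac{c(\mathcal S)}{d(\mathcal S)}.$$

With three clusters, we must decide which cluster receives the remainder. We choose the one to which it is more heavily attached. Kolman and Tiwary [4, Lemma 3] use this rule for min-max multiway cuts with three terminals.

**Theorem 2.** *On a connected graph with positive edge weights, all clusters of every 3-way partition minimizing Ncuts are connected.*

*Proof.* Suppose that $(\mathcal A,\mathcal B,\mathcal C)$ is optimal and $\mathcal A$ is disconnected. Choose a component $\mathcal X$ of $\mathcal A$ satisfying (1), and let $\mathcal Y=\mathcal A\setminus\mathcal X$. Name the other two clusters so that $cut(\mathcal Y,\mathcal B)\ge cut(\mathcal Y,\mathcal C)$. As no edge joins $\mathcal Y$ to $\mathcal X$,

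$$c(\mathcal B\cup\mathcal Y)=c(\mathcal B)-cut(\mathcal Y,\mathcal B)+cut(\mathcal Y,\mathcal C)\le c(\mathcal B).$$

Since $d(\mathcal B\cup\mathcal Y)>d(\mathcal B)$ and $c(\mathcal B)>0$, we get $r(\mathcal B\cup\mathcal Y)<r(\mathcal B)$. Together with (1), this shows that $(\mathcal X,\mathcal B\cup\mathcal Y,\mathcal C)$ has a smaller value, a contradiction. □

With more clusters, each neighboring cluster may be harmed by receiving the remainder, and the statement itself fails.

**Theorem 3.** *For every $k\ge4$, there is a tree with $2k+1$ nodes and positive integer edge weights on which every $k$-way partition minimizing Ncuts has a disconnected cluster.*

The construction is given in the Appendix. Disconnected clusters were already known to help under other criteria. They occur in the reduction of [2, Theorem 2], which concerns the maximum of the ratios with freely chosen node weights, and in a four-terminal example for min-max multiway cut [4, Fig. 1]. Theorem 3 concerns the sum of the ratios, with volumes determined by the edge weights as in [9].

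## 4. Analysis and comparison

### 4.1. What the proof uses

The proof of Theorem 1 uses averaging once, in (1). Its only other step is that a positive fraction decreases when its denominator grows and its numerator does not. This step also supplies the strict inequality, so no equality case has to be examined.

The algebraic form of the sum plays no role. Indeed, (1) and (2) prove the same theorem for the criterion $\varphi(r(\mathcal A))+\varphi(r(\mathcal B))$, where $\varphi:(0,1]\to\mathbb R$ is any strictly increasing function. In contrast, the proofs in the first two categories start from the special identity

$$Ncuts(\mathcal A,\mathcal B)=\frac{d(\mathcal V)\,c(\mathcal A)}{d(\mathcal A)\,d(\mathcal B)}.\tag{3}$$

### 4.2. Comparison

Tab. 1 lists what each proof needs in addition to one averaging step, which all of them share. The method of [9] also has a journal version [10]. We have not consulted its full text, and it is not included in the comparison.

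| | Original [9] | Pair counting | Subadditivity | This paper |
|---|---|---|---|---|
| Product form (3) | yes | yes | yes | no |
| Products of volumes in the key inequality | $m+1$ | $m+1$ | 3 | none |
| Tree structure | contracted tree | paths | no | no |
| Source of strictness | expansion | an overcounted pair | a cross term | a larger denominator |

Table 1. Ingredients of the proofs. Here $m$ is the number of removed edges.

**Vs. single-edge comparison** Suppose that $(\mathcal A,\mathcal B)$ removes $m\ge2$ edges of a tree, and let $(\mathcal A_i,\mathcal B_i)$ be obtained by removing only the $i$th of them. The proof in [9] needs

$$\sum_{i=1}^m d(\mathcal A_i)\,d(\mathcal B_i)>d(\mathcal A)\,d(\mathcal B).$$

Pair counting in the manner of [8] shortens its verification. One must still read each product as a sum over node pairs, follow the path between each pair, and find an overcounted pair to obtain strictness. Our proof does not use this inequality.

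**Vs. subadditivity** Split a disconnected side $\mathcal A$ into nonempty sets $\mathcal X,\mathcal Y$ with no edge between them, and let $x,y,b$ be the volumes of $\mathcal X,\mathcal Y,\mathcal B$. The folklore argument expands $x(y+b)+y(x+b)=(x+y)b+2xy$ and deduces

$$\min\left\{\frac{c(\mathcal X)}{x(y+b)},\frac{c(\mathcal Y)}{y(x+b)}\right\}\le\frac{c(\mathcal X)+c(\mathcal Y)}{x(y+b)+y(x+b)}<\frac{c(\mathcal A)}{(x+y)b}.$$

It then returns to Ncuts by applying (3) to three bipartitions. This is already short, so our gain over it is smaller than our gain over [9]. We keep its averaging step, and we replace both the identity (3) and the quadratic expansion by the inclusion $\mathcal B\subsetneq\mathcal V\setminus\mathcal X$.

**Vs. component selection** Inequality (1) is the step used in [2, Lemma 2], an instance of the elementary fact that a weighted mean is at least its smallest term [3]. We claim no novelty for it. Our observation is that (2) holds for every component, so that this known step is enough to prove the whole theorem.

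## 5. Toy examples

First, we illustrate the improvement step. Take the path $1,2,3,4$ with unit weights, and let $\mathcal A=\{1,2,4\}$ and $\mathcal B=\{3\}$. Then $Ncuts=\frac12+1$. The components $\{1,2\}$ and $\{4\}$ have ratios $\frac13$ and $1$. Keeping the first and moving the second gives $Ncuts=\frac13+\frac13$.

Next, we show that positivity cannot be dropped. Take a path of six nodes with successive weights $1,0,1,0,1$. Separating the middle two nodes from the other four gives $Ncuts=0$. This bipartition is optimal, although one of its sides is disconnected.

## 6. Conclusion

We proved that both sides of every minimum normalized cut are connected, on positively weighted trees and on all positively weighted connected graphs. The proof selects one component and compares the two terms of the criterion separately. The same selection step handles three clusters. For four or more clusters, the statement can fail even on a tree.

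## Appendix

*Proof of Theorem 3.* Take a node $h$ and $k$ pairs of nodes $\mathcal P_i=\{u_i,v_i\}$, with the following edges:

- the edges $hu_1,hu_2,hu_3$, of weight $1$;
- the edges of the path $u_1,u_4,u_5,\dots,u_k$, of weight $1$;
- the edges $u_iv_i$, of weight $4$ for $i\le3$ and of weight $50k$ for $i\ge4$.

This is a tree in which every $v_i$ is a leaf. We have $r(\mathcal P_1)=\frac2{10}$ and $r(\mathcal P_2)=r(\mathcal P_3)=\frac19$. For $i\ge4$, we have $c(\mathcal P_i)\le2$ and $d(\mathcal P_i)\ge100k$.

Use the pairs as clusters and add $h$ to $\mathcal P_4$, which raises the cut of that cluster by $3$. The resulting partition has value at most

$$\frac2{10}+\frac19+\frac19+\frac{2(k-3)+3}{100k}<\frac{19}{45}+\frac1{50}<0.45.$$

Now consider any partition into $k$ connected clusters. If some cluster is a single node, its ratio is $1$, and the value exceeds $0.45$. Otherwise each leaf $v_i$ lies in the cluster of $u_i$, and $\{h\}$ is not a cluster. So each of the $k$ clusters contains a pair, and hence exactly one pair. By connectivity, $h$ lies with $\mathcal P_1$, $\mathcal P_2$ or $\mathcal P_3$.

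If $h$ lies with $\mathcal P_1$, the clusters of the first three pairs contribute

$$\frac3{13}+\frac19+\frac19=\frac{53}{117}>0.45.$$

If $h$ lies with $\mathcal P_2$ or $\mathcal P_3$, they contribute

$$\frac2{10}+\frac2{12}+\frac19=\frac{43}{90}>0.45.$$

Thus no partition into $k$ connected clusters is optimal. □
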